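\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Emp}{\widehat{\mathbb{E}}}
\newcommand{\risk}{\varepsilon}
\newcommand{\emprisk}{\widehat{\varepsilon}}
\newcommand{\enc}[1]{\mathbf{E}_{#1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\err}{\mathrm{Err}}

\title{On the Sample Complexity of Universal Machine Translation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal translator must handle pairs of languages for which it has seen no parallel text. The main theorem of Zhao, Hu and Risteski (2020) says that this is possible under an encoder-decoder generative model: the error on an unseen pair is controlled by the errors along a path of training pairs.

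In this paper we give a self-contained proof in less than a page, using Markov's inequality on each edge and the triangle inequality along the path. For encoders that minimize the training objective, we obtain the published bound with a smaller Lipschitz factor, and with $1/\epsilon$ in place of $1/\epsilon^2$ in the sample size.

The published statement can also be read as covering all encoders of training error at most $\epsilon$. We show that it is false under that reading. For such encoders the same proof gives a corrected bound, whose dependence on the path length is optimal up to a factor of two.
\end{abstract}

\section{Introduction}
Multilingual translation systems can translate between languages that were never paired during training~\citep{johnson2017}. \citet{zhao2020} explain this with a model in which every language is an invertible image of one semantic space. Their main theorem (Theorem~4.1 of the arXiv version) states that parallel corpora on the edges of a connected graph are enough, so that $K$ languages need only $K-1$ corpora. Its proof passes through a Lipschitz estimate for the generalization gap, a two-sided uniform convergence lemma based on Hoeffding's inequality, a generalization theorem for one pair, and a telescoping sum with a change of measure in each term. We ask two questions:
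\begin{enumerate}
\item \emph{For which encoders does the theorem hold?}
\item \emph{How little is needed to prove it?}
\end{enumerate}
The first question arises because the error is a \emph{squared} norm, which does not obey the triangle inequality. Our answers are summarized below and made precise in Proposition~\ref{prop:rot} and Theorem~\ref{thm:main}.

\begin{theorem}[Error along a path, Informal]
Suppose each training pair has about $1/\epsilon$ sentences per unit of log covering number. Across a path of $\ell$ training pairs, every minimizer of the training objective has error $O(\ell\epsilon)$. Encoders known only to have training error at most $\epsilon$ have error $O(\ell^2\epsilon)$, and this order is attained.
\end{theorem}

\paragraph{Notation and Setup}
We work in the model of \citet{zhao2020}. Sentences are vectors in a set $\Xcal\subseteq\mathbb{R}^d$ with at least two points, and $\|\cdot\|$ is the Euclidean norm. The class $\Fcal$ is a group of bijections of $\Xcal$, with composition written as a product.

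\begin{assumption}[Bounded Lipschitz class]
\label{ass:F}
Every $f\in\Fcal$ is $\rho$-Lipschitz and has $\|f(x)\|\le M$ for all $x\in\Xcal$.\footnote{The original setup has $\Xcal=\mathbb{R}^d$, where no bijection is bounded. Allowing any $\Xcal$ includes that case and makes the assumption satisfiable. Since $\Fcal$ contains the identity, $\rho\ge1$.}
\end{assumption}

Each of the $K$ languages $L$ has a true encoder $\enc{L}\in\Fcal$. A meaning $z$, drawn from a distribution $\dist$ on $\Xcal$, is expressed in $L$ by the sentence $x_L=\enc{L}^{-1}(z)$. The training pairs form a connected simple graph $H$ on the languages. Each edge $e=(A,B)$ has a training direction $A\to B$ and a corpus of $n_e$ independent copies of $(x_A,x_B)$. Paths may use an edge in either direction. We write $\Emp_e$ for the average over the corpus of $e$, and $\Exp$ for the expectation over a fresh $z$.

Given encoders $E_L\in\Fcal$, the residual, the translation error and the training error are
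\[
R_{A,B}=\|E_B^{-1}E_A(x_A)-x_B\|,\qquad \risk(E_A,E_B)=\Exp R_{A,B}^2,\qquad \emprisk_e=\Emp_eR_e^2 .
\]
The training procedure of \citet{zhao2020} is to solve
\begin{equation}
\min_{\{E_L\}}\ \sum_{e\in H}\emprisk_e .
\label{eq:erm}
\end{equation}
Fix $\delta\in(0,1)$ and a tolerance $\epsilon_e>0$ for each edge. Let $N_e$ be the least size of a subset of $\Fcal$ that approximates every member of $\Fcal$ to within $\epsilon_e/(16M)$, uniformly on $\Xcal$. Logarithms are natural.

The published theorem assumes that the trained encoders have $\emprisk_e\le\epsilon_e$ and that
\begin{equation}
n_e=\Omega\!\left(\epsilon_e^{-2}\big(\log N_e+\log(K/\delta)\big)\right)
\label{eq:oldn}
\end{equation}
on every edge; the constant supplied by its concentration lemma is of order $M^4$. It concludes that, with probability at least $1-\delta$, every path from $L$ to $L'$ with edges $e_1,\dots,e_{m-1}$ satisfies
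\begin{equation}
\risk(E_L,E_{L'})\le 2\rho^2\sum_{k=1}^{m-1}\epsilon_{e_k}.
\label{eq:old}
\end{equation}

\section{Related Work}
\paragraph{Guarantees for Multilingual Translation}
The closest work is that of \citet{zhao2020}, and we know of no other proof of their theorem. Besides the model, we keep their use of a finite cover and their idea of comparing translations that start from successive languages on the path. Earlier, \citet{alshedivat2019} proved a population-level consistency result for agreement-based training when the supervised pairs span the graph. \citet{goldwasser2023} give Occam-type sample bounds for supervised and unsupervised translation between two languages.

\paragraph{Learning with Small Training Error}
Sample sizes of order $1/\epsilon$ are classical for hypotheses that fit the data~\citep{blumer1987}, for approximate interpolation~\citep{anthony1996}, and for bounded losses with small mean~\citep{haussler1992}. Our argument on a single edge is an instance of this standard method. It combines lower brackets \citep[see][Chapter~3]{zhang2023} with the exponential moment trick of \citet{chernoff1952}, and we write it out in full. Our contribution is to apply it to the first power of the residual as well as the second, and to reduce the rest of the theorem to one pointwise inequality.

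\section{A Counterexample for Inexact Training}
\label{sec:negative}
The word ``trained'' in the published theorem may refer to a solution of~\eqref{eq:erm}, or to any encoders with $\emprisk_e\le\epsilon_e$. In this section we show that~\eqref{eq:old} cannot hold under the second reading. The proof of the main result does not use this section.

\begin{proposition}[Rotations]
\label{prop:rot}
For every $m\ge2$ and $\theta\in(0,\pi]$ there is an instance with $M=\rho=1$, finite covering numbers and $H$ a path $L_1,\dots,L_m$, together with encoders for which
\[
R_e\equiv2\sin(\theta/2)\ \text{ on every edge},\qquad \risk(E_{L_1},E_{L_m})=4\sin^2\big((m-1)\theta/2\big).
\]
\end{proposition}
\begin{proof}
Let $\Xcal$ be the unit circle, $\Fcal$ its rotation group and $\dist$ arbitrary. Let every true encoder be the identity, and let $E_{L_k}$ be the rotation by $k\theta$. Then $E_{L_j}^{-1}E_{L_i}$ moves every point by exactly $2|\sin((j-i)\theta/2)|$.
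\end{proof}

\paragraph{Remark}
Take $m=4$ and $\theta=\pi/6$. However large the corpora are, every edge has training error $\epsilon=2-\sqrt3$. The end-to-end error is $2$, whereas~\eqref{eq:old} would bound it by $6\epsilon<1.61$. For general $m$, the ratio of the end-to-end error to the training error tends to $(m-1)^2$ as $\theta\to0$.

The gap in the original proof is in its telescoping step, where a bound on the squared norm of an edge residual is used as a bound on the norm itself. With the square roots restored, that argument gives $2\rho^4(\sum_k\sqrt{\epsilon_{e_k}})^2$.

\paragraph{Why Does the Linear Bound Survive?}
The true encoders make the objective~\eqref{eq:erm} zero. Every minimizer therefore has zero residual on every training sentence, and we may control $\Exp R_e$ instead of $\Exp R_e^2$. First moments do add along a path, and $R^2\le2MR$ returns us to the squared error at the end.

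\section{Sample Complexity from a Pointwise Inequality}
\label{sec:positive}

\subsection{Main Result: Translation along a Path}
Part~(a) below contains the published theorem for its training procedure. Part~(b) covers all encoders with small training error.

\begin{theorem}[Sample complexity]
\label{thm:main}
Under Assumption~\ref{ass:F}, suppose that every edge with $\epsilon_e<2M^2$ has
\begin{equation}
n_e\ge\frac{80M^2}{\epsilon_e}\log\frac{K^2N_e}{\delta}.
\label{eq:n}
\end{equation}
Then, with probability at least $1-\delta$, the following hold for all encoders in $\Fcal$ and all paths $L=L_1,\dots,L_m=L'$ in $H$, with edges $e_1,\dots,e_{m-1}$.
\begin{enumerate}
\item[(a)] If the encoders solve~\eqref{eq:erm}, or more generally if $\Emp_eR_e\le\epsilon_e/(2M)$ on every edge, then
\[
\risk(E_L,E_{L'})\le2\rho\sum_{k=1}^{m-1}\epsilon_{e_k}.
\]
\item[(b)] If $\emprisk_e\le\epsilon_e$ on every edge, then
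\[
\risk(E_L,E_{L'})\le2\rho^2\Big(\sum_{k=1}^{m-1}\sqrt{\epsilon_{e_k}}\Big)^2.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark}
Since $\rho\ge1$, the conclusion of~(a) implies~\eqref{eq:old}. For $\epsilon_e<2M^2$, the right side of~\eqref{eq:n} is at most $320M^4\epsilon_e^{-2}(\log N_e+\log(K/\delta))$, so the sample size~\eqref{eq:oldn} suffices.

Proposition~\ref{prop:rot} limits how far either part can be improved. Letting $\theta\to0$ shows that the constant $2$ in~(b) cannot be replaced by anything below $1$. Taking $\theta=\pi/(m-1)$ and $\epsilon_e=1/(m-1)$ gives $\Emp_eR_e\le\pi\epsilon_e$ and error $4$, while the right side of~\eqref{eq:old} is $2$. Thus~\eqref{eq:old} fails once the training tolerance in~(a) is enlarged by a factor of $2\pi$.

\subsection{Proof of the Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing all vectors by $2M$ and all tolerances by $4M^2$ preserves the statement, so assume $M=1/2$. Distances in $\Xcal$ are now at most $1$, the covers have radius $\epsilon_e/8$, and~\eqref{eq:n} reads $\exp(-n_e\epsilon_e/20)\le\delta/(K^2N_e)$. A solution of~\eqref{eq:erm} has $\Emp_eR_e=0$, because the true encoders make the objective zero. So in both parts the hypothesis is $\Emp_eR_e^q\le\epsilon_e$, with $q=1$ in~(a) and $q=2$ in~(b).

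\medskip\noindent\emph{Edges.}
We claim that with probability at least $1-\delta$, for all edges, all encoders and $q\in\{1,2\}$,
\begin{equation}
\Emp_eR_e^q\le\epsilon_e\quad\Longrightarrow\quad\Exp R_e^q\le2\epsilon_e .
\label{eq:edge}
\end{equation}
Fix $q$ and $e=(A,B)$, and drop the subscript $e$. As $R\le1$, we may assume $\epsilon<1/2$. For each $g$ in a fixed cover of size $N$, set
\[
Y_g=\max\big\{\|g(x_A)-x_B\|^q-\epsilon/4,\ 0\big\}\in[0,1].
\]
The map $E_B^{-1}E_A\in\Fcal$ is within $\epsilon/8$ of some $g$, and $t\mapsto t^q$ is $2$-Lipschitz on $[0,1]$, so $Y_g\le R^q\le Y_g+\epsilon/2$ for that $g$. Hence~\eqref{eq:edge} can fail only if some $g$ with $\Exp Y_g>3\epsilon/2$ has $\Emp Y_g\le\epsilon$. For a fixed $g$ with $\Exp Y_g>3\epsilon/2$, apply Markov's inequality to $2^{-n\Emp Y_g}$. By independence and the chord bound $2^{-y}\le1-y/2$ on $[0,1]$,
\[
\Pr\big(\Emp Y_g\le\epsilon\big)\le2^{n\epsilon}\big(\Exp\,2^{-Y_g}\big)^n\le2^{n\epsilon}(1-3\epsilon/4)^n\le\exp(-n\epsilon/20)\le\frac{\delta}{K^2N},
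\]
where we used $\log2<0.7$. Summing over the $N$ choices of $g$, the two values of $q$ and the at most $K^2/2$ edges proves the claim.

\medskip\noindent\emph{Paths.}
Fix a meaning $z$, and let $u_A=E_{L'}^{-1}E_A(x_A)$ be its translation from $A$ into the target language $L'$. For an edge $e=(A,B)$, the map $E_{L'}^{-1}E_B$ sends $E_B^{-1}E_A(x_A)$ to $u_A$ and $x_B$ to $u_B$. This map lies in $\Fcal$, so $\|u_A-u_B\|\le\rho R_e$. Since $u_{L'}=x_{L'}$,
\begin{equation}
R_{L,L'}=\|u_{L_1}-u_{L_m}\|\le\rho\sum_{k=1}^{m-1}R_{e_k}.
\label{eq:path}
\end{equation}
Using $R_{L,L'}\le1$, then~\eqref{eq:path} with the triangle inequality in $L^q(\dist)$, and finally~\eqref{eq:edge}, we obtain
\[
\risk(E_L,E_{L'})\le\Exp R_{L,L'}^q\le\rho^q\Big(\sum_k\big(\Exp R_{e_k}^q\big)^{1/q}\Big)^q\le2\rho^q\Big(\sum_k\epsilon_{e_k}^{1/q}\Big)^q .
\]
This is~(a) for $q=1$ and~(b) for $q=2$.
\end{proof}

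\section{Discussion and Conclusion}
Two choices make the proof short. First, we never estimate the generalization gap. We only rule out that a bad translator fits its corpus, so the Lipschitz estimate for the gap, Hoeffding's inequality and the single-pair generalization theorem are not needed. This also saves a factor of $1/\epsilon$ in the sample size. Second, we follow one meaning through all the languages. The path inequality~\eqref{eq:path} then involves no change of measure, costs a single factor of $\rho$, and does not depend on the direction in which an edge was trained.

The result also refines the advice of \citet{zhao2020} to prefer graphs with short paths, since residual training error can be amplified by the square of the path length. Their extension to randomized encoders is a separate statement, which we do not treat.

\appendix
\section{The Impossibility Theorem}
The companion lower bound of \citet[Theorem~3.1]{zhao2020} is independent of the results above. Their argument for it needs no lemmas if it is run on one event at a time.

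For $i\in\{0,1\}$, let $X_i$ be a random sentence in the $i$th source language and $T_i$ its true translation into a common target language. For an encoder $g$ and a decoder $h$, put $\err_i=\Pr(h(g(X_i))\ne T_i)$. Write $\dtv$ for the total variation distance between the laws of two random variables.

\begin{theorem}[Zhao, Hu and Risteski]
If $\dtv(g(X_0),g(X_1))\le\epsilon$, then $\err_0+\err_1\ge\dtv(T_0,T_1)-\epsilon$.
\end{theorem}
\begin{proof}
For every set $S$ of target sentences,
\[
\Pr(T_0\in S)-\err_0\le\Pr\big(g(X_0)\in h^{-1}(S)\big)\le\Pr\big(g(X_1)\in h^{-1}(S)\big)+\epsilon\le\Pr(T_1\in S)+\err_1+\epsilon .
\]
Rearrange and take the supremum over $S$.
\end{proof}

\end{document}
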